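# An optimal infeasible bundle method for approximate KKT points of nonsmooth pseudoconvex multi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to an absolute constant, the dimension-free number of oracle calls needed to come within distance $\delta$ of an $\varepsilon$-KKT point of a constrained multi-objective problem with 1-Lipschitz, $f^\circ$-pseudoconvex data. We assume that the constraint has an error bound with a known constant $\kappa$, and that the solution selected by a reference point lies within a known distance $R$ of the starting point, which may be infeasible. A deterministic level bundle method with two cuts uses $O(\kappa^2\varepsilon^{-2}\log^2(R/\delta))$ calls, for any dimension and any number of objectives. For small $\varepsilon$ and $\delta/R$ and large dimension, every randomized method with a local oracle needs the same order of calls, even for convex data. In particular, the squared logarithm is unavoidable for the classical stopping test of convex bundle methods.

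**Keywords** Multi-objective optimization · Bundle method · Pseudoconvexity · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60

## 1 Introduction

This paper studies the cost of solving the nonsmooth problem

$$\text{(MOP)}\qquad \min\ F(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad c(x)\le 0,$$

where $f_1,\dots,f_p,c:\mathbb R^n\to\mathbb R$ are Lipschitz and $f^\circ$-pseudoconvex. Such functions need not be convex, weakly convex, semismooth or subdifferentially regular.

Multi-objective bundle methods go back to Kiwiel [13]. Mäkelä, Karmitsa and Wilppu [16] treated the pseudoconvex case from a feasible starting point. Pang, Meng and Yang [19] proposed methods that accept an infeasible start, and added a penalty to the improvement function in order to accelerate them. The results in these papers are asymptotic. They do not say how many oracle calls are needed to reach a nearly stationary point, or how much acceleration is possible.

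For general Lipschitz functions, coming close to a point with a small subgradient takes a number of calls exponential in the dimension [15]. The weaker Goldstein stationarity can be reached by randomized methods at a cost polynomial in $1/\delta$ and $1/\varepsilon$ [24], also under constraints from a feasible start [10]. No deterministic method does this at a dimension-free cost [12, 21]. For quasiconvex functions, the classical efficiency estimates [14] concern function values, and using them to obtain stationarity costs a power of $1/\delta$.

To our knowledge, the exact order was unknown even for one convex function. Recursive regularization [1, 7] gives upper bounds of order $\varepsilon^{-2}$ times the cube of a logarithm. The lower bounds for sharp minima [17] and for stochastic oracles [9] contain a single logarithm.

The aim of this paper is to settle the question for the whole class (MOP). Under Assumption 2.1 below, for small $\varepsilon$ and $\delta/R$, the dimension-free complexity is

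$$\Theta\!\left(\frac{\kappa^2}{\varepsilon^2}\,\log^2\frac R\delta\right).$$

The upper bound (Theorem 3.1) is attained by a deterministic infeasible method with no line search and no convexification parameter. The lower bound (Theorem 4.2) holds for randomized methods on convex problems. So neither pseudoconvexity nor the number of objectives increases the order of the complexity. The best dimension-free bound on the distance to the $\varepsilon$-KKT set after $N\gg\kappa^2/\varepsilon^2$ calls is $R\exp(-\Theta(\varepsilon\sqrt N/\kappa))$, which rules out a dimension-free linear rate.

Section 2 fixes the setting. Section 3 presents and analyses the method. Section 4 constructs the worst-case example, and Section 5 concludes.

## 2 Preliminaries

The norm is Euclidean, $B(x,r)$ is a closed ball, and $a^+=\max\{a,0\}$. We write $f^\circ(x;d)$ and $\partial f(x)$ for the Clarke directional derivative and subdifferential, so that $f^\circ(x;d)=\max_{g\in\partial f(x)}\langle g,d\rangle$. We use the Fermat, sum and maximum rules and the closedness of the graph of $\partial f$ [6].

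**Definition 2.1** [16] A locally Lipschitz function $f$ is *$f^\circ$-pseudoconvex* if $f(y)<f(x)$ implies $f^\circ(x;y-x)<0$.

Let $C=\{x: c(x)\le0\}$, and let $x^0\in\mathbb R^n$ be the starting point. Fix a reference vector $z\in\mathbb R^p$, for example $z=F(x^0)$, and put

$$h(x)=\max_{1\le i\le p}\,(f_i(x)-z_i).$$

Minimizers of $h$ on $C$ are weak Pareto solutions, and every weak Pareto solution arises in this way for some $z$.

**Assumption 2.1** Numbers $R>0$ and $\kappa\ge1$ are given, and the following hold.

1. The functions $f_1,\dots,f_p,c$ are 1-Lipschitz and $f^\circ$-pseudoconvex.
2. The function $h$ attains its minimum $h^*$ over $C$ at a point $x^*\in B(x^0,R)$.
3. $\operatorname{dist}(y,C)\le\kappa\,c^+(y)$ for all $y\in B(x^0,2R)$.

Other Lipschitz constants reduce to this case by scaling. An unconstrained problem corresponds to $c\equiv-1$ and $\kappa=1$.

**Definition 2.2** A point $\hat x\in C$ is an *$\varepsilon$-KKT point* if there are $g_i\in\partial f_i(\hat x)$, $g_c\in\partial c(\hat x)$ and $\lambda_i,\mu\ge0$ with

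$$\sum_i\lambda_i=1,\qquad \mu\,c(\hat x)=0,\qquad \Big\|\sum_i\lambda_ig_i+\mu g_c\Big\|\le\varepsilon .$$

A *$(\delta,\varepsilon)$-solution* is a point within distance $\delta$ of an $\varepsilon$-KKT point.

One *oracle call* at a point returns the value and one subgradient of each function. Our upper bound allows any choice of subgradients. For the lower bounds the oracle is, as usual [18], *local*: it gives the same answer for two problems whose functions agree near the query point.

**Lemma 2.1** *Let $f$ be 1-Lipschitz and $f^\circ$-pseudoconvex. Then its sublevel sets are convex. If $g\in\partial f(y)$ and $f(w)\le f(y)-b$ with $b>0$, then $g\ne0$ and $\langle g,w-y\rangle\le-b\|g\|$.*

*Proof* If $\|w'-w\|<b$, then $f(w')<f(y)$, and hence $\langle g,w'-y\rangle<0$. This gives the second claim. If a point $y$ of a segment had a larger value than both endpoints, any $g\in\partial f(y)$ would have negative inner product with two opposite directions, which is impossible. $\square$

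The next lemma shows that the Slater condition implies the error bound in Assumption 2.1.

**Lemma 2.2** *If $c$ is $f^\circ$-pseudoconvex and takes a negative value, then Assumption 2.1(3) holds for some $\kappa$.*

*Proof* Let $Z$ be a compact set containing $B(y,\operatorname{dist}(y,C))$ for all $y\in B(x^0,2R)$. By Definition 2.1, $0\notin\partial c(w)$ whenever $c(w)\ge0$. By compactness, all subgradients at such points of $Z$ have norm larger than some $\sigma>0$.

Let $y\in B(x^0,2R)$ with $\rho=\operatorname{dist}(y,C)>0$. Then $c\ge0$ on $B(y,\rho)$. A minimizer $w$ of $c+\sigma\|\cdot-y\|$ on this ball cannot be interior, by the choice of $\sigma$. Hence $\sigma\rho\le c(w)+\sigma\rho\le c(y)$. $\square$

## 3 The infeasible multi-objective level bundle method

Throughout this section Assumption 2.1 holds and $0<\varepsilon\le1/2$.

### 3.1 The method

Define the merit function, the improvement function at level $t$, and the target set by

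$$\varphi(y)=h(y)+2\kappa\,c^+(y),$$

$$H_t(y)=\max\{f_1(y)-z_1-t,\ \dots,\ f_p(y)-z_p-t,\ c(y)\},$$

$$L(t)=\{y:H_t(y)\le0\}=\{y\in C:h(y)\le t\}.$$

The levels will be chosen slightly below the value of $\varphi$ at the current center. As in [19, 22], the objectives may therefore increase in proportion to the infeasibility of the center.

Let $x$ be a center and $y$ a trial point with $\varphi(y)>t$. Then $H_t(y)>0$. Let $g$ be a subgradient at $y$ of a function attaining the maximum in $H_t(y)$. The *bundle step* replaces $y$ by the solution $y_+$ of

$$\min_w\ \|w-x\|^2\quad\text{s.t.}\quad\langle x-y,\,w-y\rangle\le0,\qquad \langle g,\,w-y\rangle\le-H_t(y)\|g\|. \tag{3.1}$$

If $g=0$ or (3.1) is infeasible, we set $\|y_+-x\|=+\infty$. The first constraint is the aggregate cut, and we denote the set it defines by $A(x,y)$. Note that $A(x,x)=\mathbb R^n$.

This projection is due to Haugazeau [11] and is familiar from level methods [3, 4]. Cuts scaled by the Lipschitz constant go back to Plastria [20].

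**The IMLB method**

**Step 0** (Initialization) Choose $\gamma_k\in(0,1/3]$ with $\prod_k(1+\gamma_k)\le2$. Set $r_1=R$, $\theta_1=\varepsilon/2$ and $\theta_{k+1}=(1+\gamma_k)\theta_k$. Set $y=x^0$.

**Step 1** (Finding the first center) Call the oracle at $y$. Let $x^1$ be a trial point with the least value of $\varphi$ so far. Make a bundle step with center $x^0$ and level $\varphi(x^1)-\theta_1R$. Repeat Step 1 while $\|y-x^0\|\le R$. Then set $k=1$.

**Step 2** (Starting phase $k$) Set $t_k=\varphi(x^k)-\theta_kr_k/2$ and $y=x^k$.

**Step 3** (Descent test) Call the oracle at $y$ and put $\rho=\frac34r_k-\frac12\|y-x^k\|$. If

$$\varphi(y)\le\varphi(x^k)-\theta_kr_k+\theta_{k+1}\rho, \tag{3.2}$$

make a *serious step*: set $x^{k+1}=y$ and $r_{k+1}=\rho$, increase $k$, and go to Step 2.

**Step 4** (Updating the bundle) Make a bundle step with center $x^k$ and level $t_k$. If now $\|y-x^k\|\le r_k/2$, go to Step 3. Otherwise make a *contraction step*: set $x^{k+1}=x^k$ and $r_{k+1}=r_k/2$, increase $k$, and go to Step 2.

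Two features explain the complexity bound.

- (i) The number $\theta_k\in[\varepsilon/2,\varepsilon]$ bounds the average rate of descent available in $B(x^k,r_k)$. Each phase shrinks this ball by a fixed factor and raises the bound by the factor $1+\gamma_k$.
- (ii) Minimizing over the ball to relative accuracy $\gamma_k$ would cost order $\gamma_k^{-2}$ calls. Test (3.2) asks for this accuracy only when $\|y-x^k\|$ is close to $r_k/2$. Elsewhere a failed test gives a deep cut, and the cost falls to order $\gamma_k^{-1}$.

### 3.2 Convergence and complexity

**Lemma 3.1** *Suppose that $L(t)\subseteq A(x,y)$ and $\varphi(y)>t$. Then*

$$\operatorname{dist}(x,L(t))^2\ \ge\ \|y_+-x\|^2\ \ge\ \|y-x\|^2+\Big(\frac{\varphi(y)-t}{3\kappa}\Big)^2,$$

*and $L(t)\subseteq A(x,y_+)$ if $y_+$ exists.*

*Proof* Put $b=H_t(y)$. The function that supplies $g$ equals $b$ at $y$ and is nonpositive on $L(t)$. By Lemma 2.1, $L(t)$ is empty if $g=0$, and otherwise lies in the feasible set of (3.1). This gives the first inequality. The optimality condition of (3.1) gives the inclusion.

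The two constraints imply $\|y_+-x\|^2\ge\|y-x\|^2+\|y_+-y\|^2$ and $\|y_+-y\|\ge b$. Finally, $\varphi(y)-t\le(1+2\kappa)b\le3\kappa b$. $\square$

**Lemma 3.2** *The method is well defined. Step 1 uses at most $1+36\kappa^2/\varepsilon^2$ calls in total, and phase $k$ uses at most $1+144\kappa^2/(\varepsilon^2\gamma_k)$ calls.*

*Proof* In Step 1 the levels do not increase, so the inclusion required in Lemma 3.1 is preserved. Also $\varphi(y)-t\ge\varepsilon R/2$. Each bundle step therefore increases $\|y-x^0\|^2$ by at least $(\varepsilon R/(6\kappa))^2$, which proves the first bound.

For a trial point $y$ of phase $k$, put

$$u=\frac12-\frac{\|y-x^k\|}{r_k}+\gamma_k\ \ge\ \gamma_k .$$

We have $\rho\ge r_k/2$. If (3.2) fails, then

$$\varphi(y)-t_k>\theta_k\Big(\rho-\frac{r_k}2\Big)+\gamma_k\theta_k\rho\ \ge\ \frac{\theta_kr_ku}{2}\ \ge\ \frac{\varepsilon r_ku}{4}.$$

So Lemma 3.1 applies, and $\|y-x^k\|^2$ increases by at least $(\varepsilon r_ku/(12\kappa))^2$.

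If the phase continues, the old and new distances to $x^k$ have sum at most $r_k$. The new value $u_+$ then satisfies $u-u_+\ge(\varepsilon u/(12\kappa))^2$, and hence

$$\frac1{u_+}-\frac1u\ge\frac{\varepsilon^2}{144\kappa^2}.$$

Since $0<1/u\le1/\gamma_k$ at every trial point, the second bound follows. $\square$

Let $\Pi$ be the projection onto the closed convex set $C$. For $y\in B(x^0,2R)$, the error bound gives

$$\varphi(y)\ge h(y)+2\operatorname{dist}(y,C)\ge h(\Pi y)+\operatorname{dist}(y,C). \tag{3.3}$$

**Lemma 3.3** *The balls $B_k=B(x^k,r_k)$ are nested and lie in $B(x^0,2R)$. Moreover $r_{k+1}\le\frac34r_k$ and $\varphi(x^{k+1})\le\varphi(x^k)<h^*+\varepsilon R/2$. For every $k\ge1$,*

$$h(w)>\varphi(x^k)-\theta_kr_k\quad\text{for all }w\in C\cap B_k, \tag{3.4}$$

$$\operatorname{dist}(x^k,C)<\theta_kr_k\le r_k/2. \tag{3.5}$$

*Proof* In Step 3 we have $\|y-x^k\|+\rho\le r_k$ and $\rho\le\frac34r_k$, so $\theta_{k+1}\rho\le\theta_kr_k$. Together with $x^1\in B(x^0,R)$, this proves the claims about the balls and the monotonicity of $\varphi(x^k)$.

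When Step 1 ends, Lemma 3.1 shows that $L(\varphi(x^1)-\theta_1R)$ misses $B(x^0,R)$. In particular it misses $x^*$, so $h^*>\varphi(x^1)-\theta_1R$. This gives the bound on $\varphi$ and (3.4) for $k=1$. With (3.3) it also gives (3.5) for $k=1$.

Assume (3.4) and (3.5) for $k$, and suppose that phase $k$ ends with a serious step to $y$. By (3.4) and (3.2),

$$h(w)>\varphi(y)-\theta_{k+1}r_{k+1}\quad\text{for all }w\in C\cap B_k .$$

This contains (3.4) for $k+1$. Since $\Pi$ is nonexpansive, $\|\Pi y-x^k\|\le\|y-x^k\|+\operatorname{dist}(x^k,C)\le r_k$. We may thus take $w=\Pi y$, and (3.3) gives (3.5) for $k+1$.

If the phase ends with a contraction step, then $L(t_k)$ misses $B_{k+1}$ by Lemma 3.1. This gives (3.4) for $k+1$. By (3.5) for $k$, the point $\Pi x^k$ lies in $B_{k+1}$, and (3.3) again gives (3.5) for $k+1$. $\square$

The next lemma uses the argument behind Ekeland's principle [8], together with exact penalization [6].

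**Lemma 3.4** *Every ball $B_k$ contains an $\varepsilon$-KKT point $\hat x$ with $h(\hat x)\le\varphi(x^k)$ and multiplier $\mu\le2\kappa$.*

*Proof* Let $\hat x$ minimize $E(w)=h(w)+\theta_k\|w-x^k\|$ over $C\cap B_k$. This set contains $\Pi x^k$, and $E(\Pi x^k)\le\varphi(x^k)$ by (3.3). By (3.4), $E>\varphi(x^k)$ at feasible points on the boundary of $B_k$. So $\hat x$ is interior to $B_k$, and $h(\hat x)\le\varphi(x^k)$.

For $w$ near $\hat x$ we have $\Pi w\in B_k$. Since $E$ is 2-Lipschitz,

$$E(w)\ge E(\Pi w)-2\operatorname{dist}(w,C)\ge E(\hat x)-2\kappa\,c^+(w).$$

Thus $\hat x$ is an unconstrained local minimizer of $E+2\kappa c^+$, and

$$0\in\operatorname{conv}\bigcup_i\partial f_i(\hat x)+B(0,\theta_k)+2\kappa\,\partial c^+(\hat x).$$

Here $\partial c^+(\hat x)=\{0\}$ if $c(\hat x)<0$, and $\partial c^+(\hat x)\subseteq[0,1]\,\partial c(\hat x)$ if $c(\hat x)=0$. As $\theta_k\le\varepsilon$, the lemma follows. $\square$

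**Theorem 3.1** *Let Assumption 2.1 hold, $0<\varepsilon\le1/2$ and $0<\delta<R$. Put $K=\lceil\log_{4/3}(R/\delta)\rceil$, and run $K$ phases of the IMLB method with $\gamma_k=1/(3K)$. The method makes at most*

$$470\,\kappa^2K^2/\varepsilon^2$$

*oracle calls, and $x^{K+1}$ lies within distance $\delta$ of an $\varepsilon$-KKT point $\hat x$. Moreover, no feasible point improves every objective of $\hat x$ by $\varepsilon R/2$ or more.*

*Proof* By Lemma 3.2 the number of calls is at most $1+K+(36+432K^2)\kappa^2/\varepsilon^2$, which is below the stated bound. By Lemma 3.3, $r_{K+1}\le\delta$. Lemma 3.4 supplies $\hat x\in B_{K+1}$ with $h(\hat x)<h^*+\varepsilon R/2$, and this inequality implies the last claim. $\square$

The method can also be run without fixing $\delta$.

**Theorem 3.2** *Let Assumption 2.1 hold, $0<\varepsilon\le1/2$ and $\gamma_k=1/(10k\log^2(k+1))$. Then the whole sequence $\{x^k\}$ converges to an $\varepsilon$-KKT point $\bar x$ with $h(\bar x)<h^*+\varepsilon R/2$. The point $x^{k+1}$ is reached after $O(\kappa^2\varepsilon^{-2}k^2\log^2(k+1))$ calls and satisfies $\|x^{k+1}-\bar x\|\le(3/4)^kR$.*

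*Proof* We have $\gamma_k\le1/3$ and $\sum_k\gamma_k\le0.4<\log2$, so the parameters are admissible. The nested balls shrink to a point $\bar x$, and the points given by Lemma 3.4 converge to it. Their multipliers and subgradients are bounded, so Definition 2.2 passes to the limit. Also $h(\bar x)\le\varphi(x^1)$. The count follows from Lemma 3.2. $\square$

## 4 A worst-case example

We now show that Theorem 3.1 cannot be improved. We build a convex function of $M$ variables that reveals one variable per call, following the general scheme of [5, 18, 23].

In the classical example [18] the subgradients are probability vectors. Their norm can be as small as $1/\sqrt M$, which limits the chain to $M\approx\varepsilon^{-2}$. Our function has nonnegative subgradients that are forced to carry total mass of order $\log(R/\delta)$ if they are to be spread out. The difficulty is to arrange this while keeping the Lipschitz constant bounded and still revealing only one variable per call. We do so by constructing the function through its conjugate.

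### 4.1 Construction

Fix $0<\alpha\le1/16$ and an even integer $M=2m$ with $\Lambda:=\alpha\sqrt M\ge1$. Put

$$\nu=M/\Lambda,\qquad a_j=e^{-j/\nu},\qquad \Gamma=Me^{-8200\Lambda}.$$

Note that $\nu\alpha^2=\Lambda$. Let $d\in\mathbb R^M$ have $d_j=0$ for $j\le m$ and $d_j=1/M$ for $j>m$. Then $\|d\|=1/\sqrt{2M}\le\alpha$.

Let $D=\{w\in\mathbb R^M_+:\|w\|\le3\}$, and write $\sigma_j(w)=w_1+\dots+w_j$, with $\sigma_0=0$. For $w\in D$ and integers $k\ge1$ define

$$Q_k(w)=\sum_{j=1}^Ma_j\min\{\sigma_j,k\},\qquad G_k(w)=\frac12\sum_{j=1}^Ma_j\Big[\big(\tfrac12-|\sigma_j-k|\big)^+\Big]^2,\qquad P_k=Q_k-G_k .$$

As a function of $\sigma_j$, the $j$th summand of $P_k$ equals $a_j\sigma_j$ up to $k-\frac12$. Its derivative then decreases linearly to zero, and it is constant from $k+\frac12$ on. Hence $P_k$ and $Q_k$ are concave and nondecreasing, and $P_k\le Q_k\le P_{k+1}$.

Fix an integer $J\ge3\sqrt M+2$ and put $\Theta_J=Q_J$. For $k=J-1,\dots,1$ define

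$$\Theta_k=\min_{0\le\beta\le1}\Big\{(1-\beta)^2Q_k+2\beta(1-\beta)P_k+\beta^2\Theta_{k+1}\Big\}, \tag{4.1}$$

and set $\Theta=\Theta_1$. Formula (4.1) says that $\Theta_k-P_k$ is the parallel sum [2] of $G_k$ and $\Theta_{k+1}-P_k$.

The three coefficients in (4.1) are nonnegative and sum to one. By induction, every $\Theta_k$ is continuous, concave and nondecreasing, and

$$P_k\le\Theta_k\le Q_k. \tag{4.2}$$

In particular, $\Theta(0)=0$ and $\Theta(w)\le\sum_ja_j\sigma_j(w)$.

The next two lemmas give the properties we need. One entry of size 2 makes all later entries useless. Yet at a vector of small norm, adding mass to the late entries still increases $\Theta$.

**Lemma 4.1** *Let $w\in D$ and $1\le i\le M$, with $w_1^2+\dots+w_{i-1}^2\le1$. Then $w'=(w_1,\dots,w_{i-1},2,0,\dots,0)$ satisfies $\Theta(w')\ge\Theta(w)$.*

*Proof* Let $k$ be the least integer with $k\ge\sigma_{i-1}(w)+\frac12$. For $j<i$ we have $\sigma_j(w')=\sigma_j(w)\le k-\frac12$. For $j\ge i$ we have $\sigma_j(w')>k+\frac12$.

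It follows that $G_k(w')=0$, and that $P_l(w')\ge P_l(w)$ and $Q_l(w')\ge Q_l(w)$ for all $l\le k$. By (4.2),

$$\Theta_k(w')=Q_k(w')\ge Q_k(w)\ge\Theta_k(w).$$

Now (4.1) gives $\Theta_l(w')\ge\Theta_l(w)$ for $l=k-1,\dots,1$. $\square$

**Lemma 4.2** *If $g\in\mathbb R^M_+$ and $\|g\|\le\alpha$, then $\Theta(g+d)-\Theta(g)\ge\Gamma$.*

*Proof* Put $w=g+d$. Then $\|w\|\le2\alpha\le1/8$ and $\sigma_M(w)\le2\Lambda$. Let $k_0$ be the least integer with $k_0\ge\sigma_M(w)+\frac12$. By (4.2), $\Theta_{k_0}=\sum_ja_j\sigma_j$ at both $w$ and $g$. Therefore

$$\Theta_{k_0}(w)-\Theta_{k_0}(g)=\sum_ja_j\sigma_j(d)\ge e^{-\Lambda}M/8. \tag{4.3}$$

For $k<k_0$, let $\beta_k$ attain the minimum (4.1) at $w$. Using the same $\beta_k$ at $g$, and the monotonicity of $P_k$ and $Q_k$, we get

$$\Theta_k(w)-\Theta_k(g)\ge\beta_k^2\big(\Theta_{k+1}(w)-\Theta_{k+1}(g)\big). \tag{4.4}$$

It remains to bound $\beta_k$ from below. From now on all quantities are evaluated at $w$.

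The expression in (4.1) equals $P_k+(1-\beta)^2G_k+\beta^2(\Theta_{k+1}-P_k)$, and

$$G_k\le\Theta_{k+1}-P_k\le G_k+(Q_{k+1}-Q_k).$$

If $\sigma_M\le k$, then $Q_{k+1}=Q_k$, and we may take $\beta_k=1/2$.

Otherwise let $\tau$ be the first index with $\sigma_\tau>k$, and let $I_k=\{j:k-\frac14\le\sigma_j\le k\}$. All entries of $w$ are at most $1/8$, so $\sigma_{\tau-1}>k-\frac18$. Thus $I_k$ is a nonempty interval of indices ending at $\tau-1$, and $\sum_{j\in I_k}w_j\ge1/8$. The Cauchy–Schwarz inequality gives $1/|I_k|\le64\sum_{j\in I_k}w_j^2$. Furthermore,

$$G_k\ge\frac{|I_k|\,a_{\tau-1}}{32},\qquad Q_{k+1}-Q_k\le\sum_{j\ge\tau}a_j\le\nu\,a_{\tau-1}.$$

The minimizer is $\beta_k=G_k/(G_k+\Theta_{k+1}-P_k)$, so

$$\frac1{\beta_k}\le2+\frac{Q_{k+1}-Q_k}{G_k}\le2+\frac{32\nu}{|I_k|}\le2\exp\Big(1024\,\nu\sum_{j\in I_k}w_j^2\Big).$$

The sets $I_k$ are disjoint, $\nu\|w\|^2\le4\Lambda$, and $k_0-1\le\frac52\Lambda$. Hence

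$$\prod_{k<k_0}\beta_k^{-2}\le4^{5\Lambda/2}e^{8192\Lambda}\le e^{8196\Lambda}.$$

Combining this with (4.3), (4.4) and $8\le e^{3\Lambda}$ proves the lemma. $\square$

Put $\eta=\Gamma/(4M)$ and $\zeta=\eta/(\sqrt M+5)$. For $i=1,\dots,M$ and $u\in\mathbb R^M$ define

$$W_i=\{w\in\mathbb R^M_+:\ w_1^2+\dots+w_{i-1}^2\le1,\ \ w_i\le2,\ \ w_j=0\text{ for }j>i\},$$

$$\psi_i(u)=\max_{w\in W_i}\{\langle w,u\rangle+\Theta(w)\}-(i-1)\eta,\qquad\psi=\max_{1\le i\le M}\psi_i .$$

The function $\psi_i$ depends only on $u_1,\dots,u_i$. The function $\psi$ is convex and $\sqrt5$-Lipschitz.

**Lemma 4.3** *The function $\psi$ has the following properties.*

- *(i) Its minimum is $0$, attained at a point $u^*$ with $\|u^*\|\le M^{3/2}$.*
- *(ii) If $|u_j|\le\zeta$ for all $j\ge i$, then $\psi=\max_{l\le i}\psi_l$ in a neighborhood of $u$.*
- *(iii) If $\psi(v)\ge\psi(u)-b-\alpha\|v-u\|$ for all $v$, then $\langle d,u\rangle\le b-\frac34\Gamma$.*

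*Proof* (i) Taking $w=0$ in $\psi_1$ shows $\psi\ge0$. Let $u^*_j=-\sum_{l=j}^Ma_l$, so that $|u_j^*|\le M$. Then $\langle w,u^*\rangle=-\sum_ja_j\sigma_j(w)\le-\Theta(w)$ on $D$, and hence $\psi(u^*)\le0$.

(ii) Let $l>i$ and $w\in W_l$. The vector $w'$ of Lemma 4.1 lies in $W_i$, and $\langle w-w',u\rangle\le\zeta(\sqrt M+4)<\eta$. So $\psi_l(u)<\psi_i(u)$, and the claim follows by continuity.

(iii) By the separation theorem there is $g$ with $\|g\|\le\alpha$ and $\psi(v)\ge\psi(u)-b+\langle g,v-u\rangle$ for all $v$. In terms of the conjugate, $\psi(u)+\psi^*(g)\le\langle g,u\rangle+b$.

Let $\chi$ be the closed convex function equal to $-\Theta$ on $D$ and $+\infty$ elsewhere. Since $W_i\subseteq D$, we have $\psi\le\chi^*$, and so $\psi^*\ge\chi$. Therefore $g\in D$ and

$$\psi(u)\le\langle g,u\rangle+\Theta(g)+b .$$

On the other hand $g+d\in W_M$, so $\psi(u)\ge\langle g+d,u\rangle+\Theta(g+d)-\Gamma/4$. Subtracting and applying Lemma 4.2 gives the claim. $\square$

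### 4.2 The lower bounds

We first treat one convex function and the condition

$$f(y)\ge f(\hat x)-\varepsilon\big(\delta+\|y-\hat x\|\big)\quad\text{for all }y. \tag{4.5}$$

It holds, in particular, whenever $f$ has a subgradient of norm at most $\varepsilon$ at $\hat x$.

**Theorem 4.1** *There are absolute constants $c_0,\delta_0>0$ with the following property. Let $0<\varepsilon\le1/500$ and $0<\delta\le\delta_0R$, and let $n$ be sufficiently large in terms of $\varepsilon$ and $R/\delta$. Consider any randomized method that makes at most $c_0\,\varepsilon^{-2}\log^2(R/\delta)$ calls to a local oracle. There is a convex 1-Lipschitz function $f$ on $\mathbb R^n$, with minimum $0$ attained in $B(0,R)$, such that with probability more than $1/2$ no point $\hat x$ within distance $\delta$ of the output satisfies (4.5).*

*Proof* Put $\alpha=30\varepsilon$ and $\ell=\log(R/\delta)/8202$. Choose $\delta_0$ so that $\ell\ge2$. Let $M=2m$ be the largest even integer not exceeding $\ell^2/\alpha^2$. Then $1\le\Lambda\le\ell$ and $m\ge\ell^2/(4\alpha^2)$. It suffices to show that $m$ calls are not enough.

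Let $V$ be an $n\times M$ matrix whose columns $v_1,\dots,v_M$ form a uniformly random orthonormal system. With $\omega=M^{3/2}/R$, define

$$f_0(x)=\frac{\psi(\omega V^Tx)}{3\omega},\qquad f(x)=\max\{f_0(x),\ \|x\|-2R\}.$$

Both functions vanish at their common minimizer $x^*=Vu^*/\omega\in B(0,R)$. The function $f$ is convex and 1-Lipschitz. Since $f_0(x)\le\frac34(\|x\|+R)$, the norm term is strictly larger when $\|x\|>11R$. Let $f^{(i)}$ be defined like $f$, with $\psi$ replaced by $\max_{l\le i}\psi_l$. It depends only on $v_1,\dots,v_i$.

*What the method learns.* Consider an auxiliary run in which the $i$th call is answered by the oracle of $f^{(i)}$. Let $y_1,\dots,y_m$ be its queries and $y_{m+1}$ its output. The point $y_i$ is determined by $v_1,\dots,v_{i-1}$ and the random seed of the method. Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. By Chebyshev's inequality,

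$$\Pr\big(\|y_i\|\le11R\text{ and }\omega|\langle v_j,y_i\rangle|>\zeta\big)\le\frac{121M^3}{\zeta^2(n-M)}\qquad(j\ge i).$$

There are at most $M^2$ such events. For large $n$, none of them occurs with probability more than $1/2$.

Assume that none occurs. By Lemma 4.3(ii), $f$ and $f^{(i)}$ agree near $y_i$ for every $i$. By locality and induction on $i$, the auxiliary run is then the true run on $f$.

*The output fails.* Suppose that $\hat x$ satisfies (4.5) and $\|\hat x-y_{m+1}\|\le\delta$. Taking $y=x^*$ in (4.5) gives $\|\hat x\|-2R\le\varepsilon(2R+\|\hat x\|)$. Hence $\|\hat x\|\le3R$ and $\|y_{m+1}\|\le4R$.

By the minimax theorem there is $\beta\in[0,1]$ such that

$$(1-\beta)f_0(y)+\beta(\|y\|-2R)\ge f(\hat x)-\varepsilon(\delta+\|y-\hat x\|)\quad\text{for all }y. \tag{4.6}$$

At $y=x^*$ the left side is at most $-\beta R$. The right side is at least $-4\varepsilon R$, because $f(\hat x)\ge(\|\hat x\|-2R)^+\ge\varepsilon(\|\hat x\|-2R)$. So $\beta\le4\varepsilon\le1/2$.

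Insert $f(\hat x)\ge(1-\beta)f_0(\hat x)+\beta(\|\hat x\|-2R)$ into (4.6) and divide by $1-\beta$. This gives

$$f_0(y)\ge f_0(\hat x)-10\varepsilon\|y-\hat x\|-2\varepsilon\delta\quad\text{for all }y .$$

Put $u=\omega V^T\hat x$ and take $y=\hat x+V(v-u)/\omega$. We obtain the hypothesis of Lemma 4.3(iii) with $b=6\omega\varepsilon\delta\le\alpha\omega\delta$. Thus

$$\langle d,u\rangle\le\alpha\omega\delta-\tfrac34\Gamma .$$

On the other hand, $\omega|\langle v_j,y_{m+1}\rangle|\le\zeta$ for $j>m$, and $\|d\|\le\alpha$. Therefore

$$\langle d,u\rangle\ge-\tfrac12\zeta-\alpha\omega\delta\ge-\tfrac14\Gamma-\alpha\omega\delta .$$

It follows that $\Gamma\le4\alpha\omega\delta=4\Lambda M\delta/R$, and so

$$\frac\delta R\ge\frac{e^{-8200\Lambda}}{4\Lambda}>e^{-8202\Lambda}\ge e^{-8202\ell}=\frac\delta R .$$

This is a contradiction. The method thus fails with probability more than $1/2$ on average over $V$, and hence for some fixed $V$. $\square$

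**Theorem 4.2** *Let $p\ge1$, $\kappa\ge1$, $0<\varepsilon\le10^{-3}$ and $0<\delta\le\delta_0R$, and let the dimension be sufficiently large. Suppose that a randomized method with a local oracle returns a $(\delta,\varepsilon)$-solution with probability at least $1/2$ on every convex problem satisfying Assumption 2.1. Then its worst-case number of calls is at least*

$$\frac{c_0}{16}\,\frac{\kappa^2}{\varepsilon^2}\,\log^2\frac R\delta .$$

*Proof* We may take $x^0=0$. If $\kappa<2$, let $c\equiv-1$, let all objectives equal $f$, and apply Theorem 4.1.

If $\kappa\ge2$, use the functions $f$ of Theorem 4.1 for the tolerance $4\varepsilon/\kappa\le1/500$. In the variables $(x,\xi)\in\mathbb R^n\times\mathbb R$, put

$$f_1=\dots=f_p=\xi,\qquad c(x,\xi)=\tfrac12f(x)-\xi/\kappa .$$

These functions are convex and 1-Lipschitz, and $(x^*,0)$ minimizes $h$ on $C$. Increasing $\xi$ by $\kappa c^+(x,\xi)$ restores feasibility, so Assumption 2.1 holds.

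At an $\varepsilon$-KKT point $(\hat x,\hat\xi)$ there are $g\in\partial f(\hat x)$ and $\mu\ge0$ with $\|(\mu g/2,\ 1-\mu/\kappa)\|\le\varepsilon$. Hence $\mu\ge\kappa/2$ and $\|g\|\le4\varepsilon/\kappa$.

The oracle answer at $(x,\xi)$ is determined by the query point and by the restriction of $f$ to any neighborhood of $x$. This is the only property of the oracle used in the proof of Theorem 4.1, so that theorem gives the bound. $\square$

Convex bundle methods stop when the aggregate subgradient and the aggregate linearization error are both small. With tolerances $\varepsilon$ and $\tau$, this test certifies that some $g$ satisfies

$$\|g\|\le\varepsilon,\qquad f(y)\ge f(x)+\langle g,y-x\rangle-\tau\quad\text{for all }y. \tag{4.7}$$

**Corollary 4.1** *Consider convex 1-Lipschitz functions with a minimizer in $B(x^0,R)$. Let $0<\varepsilon\le1/500$ and $0<\tau\le\delta_0\varepsilon R$. The dimension-free complexity of finding a point $x$ at which (4.7) holds for some $g$ is*

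$$\Theta\big(\varepsilon^{-2}\log^2(\varepsilon R/\tau)\big),$$

*for deterministic and for randomized methods with a local oracle.*

*Proof* Put $\delta=\tau/\varepsilon$. By the separation theorem, (4.7) is equivalent to (4.5) with $\hat x=x$. So Theorem 4.1 gives the lower bound.

For the upper bound, apply Theorem 3.1 with $h=\varphi=f$ and $\kappa=1$. For $k=K+1$, the function $E$ in the proof of Lemma 3.4 is convex, so its interior minimizer is global. By (3.4), its minimum exceeds $f(x^{K+1})-\varepsilon\delta$. This gives (4.5) at $x^{K+1}$. $\square$

## 5 Conclusion

For Lipschitz $f^\circ$-pseudoconvex multi-objective problems with an error bound, a deterministic bundle method with two cuts reaches a $(\delta,\varepsilon)$-solution from an infeasible start in $O(\kappa^2\varepsilon^{-2}\log^2(R/\delta))$ calls. For small tolerances and large dimension this order is optimal in all its parameters, even among randomized methods on convex problems.

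The method takes the Lipschitz constants, $\kappa$ and $R$ as inputs. The absolute constants, especially those of the lower bound, have not been optimized. We do not know whether the additional factor $\log^2(k+1)$ in Theorem 3.2 is necessary when $\delta$ is not given in advance.
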